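# Covering only the sign interactions keeps random ascent fixed-parameter tractable, but not steepest ascent

Claude

*Autonomous unpublished manuscript*

## Abstract

A local search that accepts only improvements climbs a fitness landscape until it reaches a local peak. Kaznatcheev (2026) showed that greedy and random uphill local search are fixed-parameter tractable when $k$ of the $n$ Boolean variables cover all interactions in the landscape. But many interactions change only how much a flip gains, and never whether it gains. Is it enough to cover the others, the *sign interactions*?

For random uphill search, I prove that it is. When adjacent assignments never tie in fitness, the expected number of steps is at most $2^{O(k^2)}\,n\,(\log_2 n+3)^{2^k}$, which is $n^{1+o(1)}$ for $k\le(1-\varepsilon)\log_2\log_2 n$. This threshold is sharp. For $(1+\varepsilon)\log_2\log_2 n\le k\le\frac14\log_2 n$, I use constraints of unbounded arity to force $n^{\Omega(k)}$ steps. For constraints of bounded arity, $2^k n^{O(1)}$ expected steps suffice.

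For greedy search, it is not enough. There are instances of arity at most four with $k=2$ on which steepest ascent takes $2^{\Omega(n)}$ steps.

## 1 Introduction

A function $f:\{0,1\}^V\to\mathbb Z$ on $n=|V|$ variables becomes a *fitness landscape* once we call two assignments adjacent when they differ in one variable. A *local peak* is an assignment with no fitter neighbour. An *ascent* is a walk of strictly increasing fitness that ends at a local peak. Greedy local search follows a *steepest ascent*, always taking a flip of largest gain. Random uphill local search follows a *random ascent*, choosing uniformly among the improving flips. Either can take superpolynomially many steps (Haken and Luby 1988; Matoušek and Szabó 2006), so we would like to know what structure makes them fast.

One answer is a small vertex cover of the valued constraints that represent $f$. This is a set of $k$ variables such that fixing them, in any way, leaves a linear function. Cohen et al. (2026) showed that an ascent of length less than $2^k(n-k+1)$ then always exists. Kaznatcheev (2026) showed that the two standard algorithms find short ascents without knowing the cover. Steepest ascents have length at most $2^{2k}(n-k+1)$, and random ascents have expected length at most $2^kn(n-k)$. Both proofs sort the weights of each linear function and measure progress by their partial sums.

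Random ascent, however, never sees a weight. It sees only which flips go uphill. A tiny perturbation of a landscape without ties can make every pair of variables interact while leaving random ascent unchanged. The interactions that matter to it are those in which one variable changes the *sign* of another's effect. Biologists call these sign epistasis (Weinreich, Watson, and Chao 2005), and Kaznatcheev, Cohen, and Jeavons (2020) studied them for valued constraints. So does local search stay efficient if the $k$ variables cover only the sign interactions?

For random ascent with binary constraints, this follows from known results. Binary constraints without a sign interaction can be deleted without changing the improving flips (Kaznatcheev, Cohen, and Jeavons 2020, Theorem 4.4). In general no such reduction is possible, and the answer depends on the algorithm. I give it in three steps.

First, I prove that random ascent is fixed-parameter tractable in the size $k$ of a cover of the sign interactions (Theorem 4). Without ties, the dependence on $k$ is doubly exponential. For bounded arity it is singly exponential (Theorem 5). Second, I show that the double exponential is necessary for unbounded arity (Theorem 7). Without ties, the worst case jumps from almost linear to superpolynomial at $k=(1\pm o(1))\log_2\log_2 n$ (Corollary 8). Third, I show that steepest ascent can be exponential already at $k=2$ and arity at most four (Theorem 10). At $k=1$, every ascent has at most quadratic length (Proposition 2).

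The closest earlier separation of the two algorithms is by Kaznatcheev and Vazquez Alferez (2026). On their conditionally-smooth landscapes, random ascent is efficient and steepest ascent is not. Those landscapes have a single peak, and their variables settle permanently along a partial order. The landscapes here may have many peaks and need have no such order.

## 2 Covering the sign interactions of a fitness landscape

Write $f(x)=\sum_S w(S)\prod_{i\in S}x_i$. The monomials with $w(S)\ne0$ are the *constraints* of a valued constraint satisfaction problem (VCSP). The largest $|S|$ among them is its *arity*. Call $f$ *tie-free* if adjacent assignments always have different fitness. Throughout, $n\ge2$, $k\ge 1$, and $\log$ is to base 2.

Following Kaznatcheev, Cohen, and Jeavons (2020), variable $i$ *sign-depends* on $j$ if flipping $x_j$ can change
$$\operatorname{sgn}\big(f(x[i\mapsto1])-f(x[i\mapsto0])\big)\in\{-1,0,1\}.\tag{1}$$
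Two variables *sign-interact* if either sign-depends on the other.

**Definition 1 (Sign cover number).** A *sign cover* is a set $K\subseteq V$ that meets every sign-interacting pair. The *sign cover number* of $f$ is the least size of a sign cover.

Every vertex cover is a sign cover. Given a sign cover $K$, I call the variables in $M=V\setminus K$ *leaves* and the assignments $z\in\{0,1\}^K$ *backgrounds*. For a leaf $i$, the sign in (1) depends only on the background. So each background *pushes* $i$ up, pushes it down, or leaves it idle.

Let $M_z$ be the set of leaves that $z$ pushes. A leaf in $M_z$ is *unsatisfied* if it does not have the value towards which it is pushed. Fitness in background $z$ is a function $F_z(U)$ of the set $U\subseteq M_z$ of unsatisfied leaves, and $F_z$ is strictly decreasing under inclusion. For a vertex cover, $F_z$ is linear. For a sign cover, it can be any strictly decreasing function.

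I will run random ascent in continuous time. Give each variable an independent Poisson clock of rate one. When a clock rings, flip its variable if that increases fitness. The resulting sequence of flips is exactly a random ascent. Write $X_t=(Z_t,Y_t)$ for the background and leaves at time $t$, and $U_t$ for the unsatisfied set. If $\tau$ is the time at which a local peak is reached, then the expected number of steps is at most $n\,\mathbb E\tau$.

**Proposition 2.** *With a sign cover of size $k$, a random ascent has expected length at most $2^k\binom nk(n-k+1)\le 2n^{k+1}$. If $k=1$, every ascent has length at most $n(n+1)$.*

*Proof.* A *visit* is a maximal part of the ascent with constant background. It accounts for at most $n-k+1$ steps. With probability $1/\binom nk$, every leaf clock rings after the start of a visit before any cover clock does. The visit then reaches $U=\emptyset$, and its background is never visited again. This gives the first bound.

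Now let $k=1$. A visit to $z'$ that is neither first nor last lies between two visits to the other background $z$. If it changes the leaves from $y$ to $y'$, then $f(z,y')>f(z,y)$. So it flips a leaf that both backgrounds push the same way. That leaf never flips again, so there are at most $n+1$ visits. ∎

## 3 Upper bounds on random ascent

To remove $k$ from the exponent of $n$, we need a measure of progress that does not use weights. If the backgrounds followed a fixed schedule, the leaves would be independent. The cover can correlate them, because its flips depend on their values. But each ring of a cover clock reveals at most one bit about the leaves, and the leaves forget at a constant rate. So on average they stay close to independent.

To make this precise, fix the initial assignment. Let $\mathcal G_t$ record the rings of the cover clocks and the backgrounds up to time $t$. Let $\pi_t$ be the law of $Y_t$ given $\mathcal G_t$. Let $\nu_t$ be the law, given $\mathcal G_t$, of *ghost leaves*. These start at $Y_0$, have fresh clocks, and obey the pushes of the recorded backgrounds without influencing them. Thus $\nu_t$ is a product distribution.

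For $A\subseteq M$, let $D_t^A=D(\pi_t^A\,\|\,\nu_t^A)$ be the relative entropy, in nats, between the marginals on $A$. Let $\lambda$ be the number of distinct sets $M_z$. Then $\lambda\le2^k$, and $\lambda=1$ if $f$ is tie-free.

Comparison with an evolving product measure is in the spirit of Yau's (1991) relative entropy method. The contraction (2) below is a standard form of Shearer's inequality (Chung et al. 1986).

**Lemma 3.** *For every $T>0$,*
$$\mathbb E\int_0^T D_t^{M_{Z_t}}\,dt\le\lambda kT\ln2.$$

*Proof.* Let $\nu$ be a product distribution on $\{0,1\}^A$, and let $\pi$ be any distribution with $D(\pi\|\nu)<\infty$. Order $A$. The chain rule gives $D(\pi\|\nu)=\sum_i d_i$, where
$$d_i=\mathbb E_\pi\, D\big(\pi(Y_i\mid Y_{<i})\,\|\,\nu_i\big).$$
For $S\subseteq A$, the chain rule and convexity give $D(\pi^S\|\nu^S)\le\sum_{i\in S}d_i$.

Now keep each coordinate independently with probability $\rho$, and overwrite the others by prescribed values. Call the resulting laws $\pi'$ and $\nu'$. Averaging over the kept set $S$ and using convexity again gives
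$$D(\pi'\|\nu')\le\rho\,D(\pi\|\nu).\tag{2}$$

Fix $A$, and condition on the ring times of the cover clocks, which are independent of the leaf clocks. Between these rings, $\pi_t^A$ and $\nu_t^A$ evolve by the same Markov kernel, so $D_t^A$ does not increase. If moreover $M_{Z_t}=A$ on such an interval $[t,t')$, then (2) gives $D_{t+h}^A\le e^{-h}D_t^A$ there. Hence
$$\int_t^{t'}D_s^A\,ds\le\big(1-e^{-(t'-t)}\big)D_t^A\le D_t^A-D_{t'-}^A.$$

At a cover ring, $\nu_t$ is unchanged, and $\pi_t$ is conditioned on whether the cover variable flipped. The expected increase of $D_t^A$ is the mutual information between this bit and $Y_t[A]$. This is at most $\ln2$.

We have $D_0^A=0$ and $D_T^A\ge0$, and the expected number of cover rings is $kT$. Therefore
$$\mathbb E\int_0^T\mathbf 1[M_{Z_t}=A]\,D_t^A\,dt\le kT\ln2.$$
Sum over the $\lambda$ possible sets $A$. ∎

**Theorem 4.** *Let $f$ have a sign cover of size $k$. From any initial assignment, the expected length of a random ascent is at most*
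$$2^{O(\lambda k^2)}\,n\,(\log n+3)^{d},$$
*where $\lambda=1$ and $d=2^k$ if $f$ is tie-free, and $\lambda\le2^k$ and $d=2\cdot3^{2^k}$ in general.*

For every fixed $\eta>0$ we have $(\log n+3)^d\le 2^{O(d\log d)}n^\eta$. So random ascent is fixed-parameter tractable, with or without ties.

*Proof.* The plan is to sort the possible ghost distributions into few boxes and give each box a fitness threshold. The ascent is rarely above the threshold of its current box, yet it has a fair chance of passing that threshold soon.

For a vector $u$ of probabilities, let $\mathbf U(u)$ be the random set that contains each $i$ independently with probability $u_i$. Put
$$H=4\lambda k+5,\qquad N=\lceil(2H+2^k)e^H\rceil,\qquad \rho=\frac1{2N}.$$

**Boxes.** Suppose $Z_t=z$. The unsatisfied ghost leaves are distributed as $\mathbf U(u_t)$ for some $u_t\in[0,1]^{M_z}$. I claim that
$$u_t=\sum_{j=1}^d p_j\chi_j,\qquad p_j\in[0,1],$$
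where the $0/1$ vectors $\chi_j$ depend only on $z$ and $Y_0$, and $\sum_j\|\chi_j\|_1\le2^kn$.

In the tie-free case, a ghost leaf's value is determined by the background at its last ring, or by $Y_0$ if it has not rung. These alternatives have the same probabilities for every leaf. A last ring in $z$ makes the leaf satisfied, so $2^k$ terms remain. In general, group the leaves by their initial value and by how each background pushes them. There are at most $2\cdot3^{2^k}$ groups, and $u_t$ is constant on each. Take their indicator vectors. This proves the claim.

Round each $p_j$ down to a value in $\{0\}\cup\{2^{-i}:0\le i\le\lceil\log n\rceil\}$. This gives a vector $a$ with
$$a\le u_t\le2a+r,\qquad r=\tfrac1n\textstyle\sum_j\chi_j,\qquad \|r\|_1\le2^k.\tag{3}$$
Call $\beta_t=(z,a)$ the *box* at time $t$. It is determined by $\mathcal G_t$. There are at most $B=2^k(\log n+3)^d$ boxes.

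**Thresholds.** For a box $\beta=(z,a)$, let $\theta_\beta$ be the largest value with
$$\Pr[F_z(\mathbf U(a))\ge\theta_\beta]\ge e^{-H}.$$
Call $U\subseteq M_z$ *high* for $\beta$ if $F_z(U)>\theta_\beta$. Call it *stuck* for $\beta$ if keeping each of its elements independently with probability $\rho$ gives fitness below $\theta_\beta$ with probability greater than $1/2$.

Suppose $\beta_t=\beta$. Since $u_t\ge a$ and $F_z$ is decreasing, $\mathbf U(u_t)$ is high with probability less than $e^{-H}$.

For stuck sets, I use the argument of Bollobás and Thomason (1987). The union of $N$ independent copies of $\mathbf U(a/N)$ is stochastically contained in $\mathbf U(a)$. If the union has fitness at least $\theta_\beta$, so does every copy. Therefore
$$\Pr[F_z(\mathbf U(a/N))\ge\theta_\beta]\ge e^{-H/N}\ge1-H/N.$$
By (3), $\rho u_t\le a/N+\rho r$. So $\mathbf U(\rho u_t)$ can be coupled to lie inside $\mathbf U(a/N)$, except with probability at most $2^k\rho$. By Markov's inequality, $\mathbf U(u_t)$ is stuck with probability at most $2(H/N+2^k\rho)\le e^{-H}$.

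Call a time $t$ *exceptional* if the true set $U_t$ is high or stuck for $\beta_t$. For any event $E$, data processing gives
$$\pi(E)\ln\frac1{\nu(E)}\le D(\pi\|\nu)+\ln2.$$
Here $\nu(E)\le2e^{-H}$, so Lemma 3 yields
$$\int_0^T\Pr[t\text{ is exceptional}]\,dt\le\frac{(\lambda k+1)T\ln2}{H-\ln2}\le\frac T4.\tag{4}$$

**Progress.** Call $t$ *ordinary for $\beta$* if $t<\tau$, $\beta_t=\beta$, and $t$ is not exceptional. Let $\sigma_\beta$ be the first time at which the ascent is at a local peak or has fitness above $\theta_\beta$. Every ordinary time for $\beta$ precedes $\sigma_\beta$.

Put $s=\ln(2N)$, and condition on the whole past at a time $t$ that is ordinary for $\beta$. With probability $(2N)^{-k}$, no cover clock rings in $(t,t+s]$. In that case each element of $U_t$ stays unsatisfied independently with probability $e^{-s}=\rho$. Since $U_t$ is not stuck, the fitness at time $t+s$ is then at least $\theta_\beta$ with probability at least $1/2$. If that assignment is not a local peak, another step follows within unit time with probability at least $1-1/e>1/2$. So, with $\gamma=\frac14(2N)^{-k}$,
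$$\Pr[t<\sigma_\beta\le t+s+1]\ge\gamma\Pr[t\text{ is ordinary for }\beta].$$
The left side integrates over $t$ to at most $s+1$.

Every time before $\tau$ is exceptional or is ordinary for some box. Together with (4), this gives
$$T\Pr[\tau>T]\le\frac T4+\frac{B(s+1)}\gamma.$$
For $T=4B(s+1)/\gamma$ we get $\Pr[\tau>T]\le1/2$. This holds from every initial assignment, so $\mathbb E\tau\le2T$ by the Markov property. Finally, $N=2^{O(\lambda k)}$, so $T\le2^{O(\lambda k^2)}(\log n+3)^d$. ∎

With bounded arity, a different argument recovers the factor $2^k$ known for vertex covers.

**Theorem 5.** *Let a VCSP have $m\ge2$ constraints, arity at most $r$, and a sign cover of size $k$. From any initial assignment, a random ascent has expected length $O\big(2^k(4k+4)^r\,n\,m\log m\big)$.*

*Proof.* I use two known facts.

- *Goemans' lemma* (see Radzik 1998). If $w\in\mathbb R^m$ and $c_1,\dots,c_q\in\{-1,0,1\}^m$ satisfy $0<c_{j+1}\cdot w\le\frac12\,c_j\cdot w$ for all $j<q$, then $q=O(m\log m)$.
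- *The extremal property of Chebyshev polynomials* (see Rivlin 1974). A polynomial of degree at most $r$ with absolute value at most $1$ on $[-1,1]$ has absolute value at most $(2x)^r$ at each $x\ge1$.

Fix $z$, and call $h(U)=F_z(\emptyset)-F_z(U)$ the *deficit* of $U$. Each deficit is a combination of the $m$ weights with coefficients in $\{-1,0,1\}$. So the positive deficits meet only $O(m\log m)$ of the intervals $[2^j,2^{j+1})$.

Let $\Lambda$ be the union of the intervals $[h/2,h]$ over positive deficits $h$, and put
$$\phi(x)=\int_{\Lambda\cap(-\infty,x]}\frac{d\xi}\xi.$$
Then $\phi$ is nondecreasing and $0\le\phi\le O(m\log m)$. For a positive deficit $h$ and any $0\le h'\le h$,
$$\phi(h)-\phi(h')\ge\frac{h-h'}{2h}.\tag{5}$$

For $U\ne\emptyset$, let $p(x)$ be the expected fraction of $h(U)$ that is removed when each element of $U$ is deleted independently with probability $x$. This is a polynomial of degree at most $r$. It is nondecreasing on $[0,1]$, with $p(0)=0$ and $p(1)=1$. Apply the second fact after rescaling $[0,\frac1{k+1}]$ to $[-1,1]$. This gives
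$$p\big(\tfrac1{k+1}\big)\ge(4k+4)^{-r}.$$

In time $s=\ln(1+1/k)<1$, each leaf clock rings with probability $1/(k+1)$. With probability at least $1/e$, no cover clock rings. The process $\Psi_t=\phi(F_z(\emptyset)-f(X_t))$ never increases, so (5) gives
$$\mathbb E[\Psi_t-\Psi_{t+s}]\ge\frac{\Pr[Z_t=z,\ U_t\ne\emptyset]}{2e\,(4k+4)^r}.$$
The left side integrates to at most $s\Psi_0$. So the expected time spent in background $z$ with $U_t\ne\emptyset$ is $O((4k+4)^rm\log m)$. Steps occur at rate at most $n$, and at most one step is taken from background $z$ with $U_t=\emptyset$. Sum over $z$. ∎

## 4 Lower bound on random ascent

To show that the tie-free bound in Theorem 4 has essentially the right dependence on $k$, I store a counter in the leaves. The difficulty is that every leaf is always being pushed, so stored values fade. But a register of $\sqrt n$ leaves takes time $\Theta(\log n)$ to fade, and the cover can write $\Theta(k)$ bits per unit time. This lets it copy and increment a counter of $\Theta(k\log n)$ bits before the old copy disappears. Codes in both the cover and the leaves protect the counter against slow clocks.

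**Example 6.** Fix $\varepsilon\in(0,1)$. Let $n$ be large and $(1+\varepsilon)\log\log n\le k\le\frac14\log n$.

*Codes.* Choose a small constant $\delta=\delta(\varepsilon)\in(0,\frac12)$ and put $q=\lceil\delta k\rceil$. If $\delta$ is small enough, the greedy construction of Gilbert (1952) gives a code $\Gamma\subseteq\{0,1\}^{k-4q}$ with minimum distance at least $2q+3$ and size $Q\ge2^{(1-\varepsilon/4)k}$.

Put $\Delta=2/\delta$ and $\kappa=e^{-\Delta}<1/8$. Let $\ell$ be the largest multiple of 4 with $40\ell\Delta\le\frac15\ln n$, and set
$$L=10\ell,\qquad s=\lfloor\sqrt n\rfloor,\qquad N=\lfloor2^{\varepsilon k\ell/10}\rfloor.$$
Since $\ell\le\log n\le2^{(1-\varepsilon/2)k}$, we have $Q/(4\ell)\ge2^{\varepsilon k/5}$. A random $\ell$-subset of $\Gamma$ shares at least $\ell/2$ elements with a given one with probability at most $(4\ell/Q)^{\ell/2}\le1/N$. So we can greedily choose $\ell$-subsets $S_1,\dots,S_N$ of $\Gamma$ whose pairwise intersections have size less than $\ell/2$. Order each of them, and put $S_{N+1}=S_N$.

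*The cover.* Split the $k$ cover variables into an *address* $\alpha\in\{0,1\}^{k-4q}$ and four groups of $q$ variables. The parity of the first group is the *write bit* $b$. The parities of the other three groups give a *phase* $i\in\mathbb Z_6$ through the list
$$000,\ 100,\ 110,\ 111,\ 011,\ 001.$$
The two remaining strings have no phase. From phase $i$, a flip in one of these three groups leads to phase $i+1$, to phase $i-1$, or to no phase, depending on the group.

*The leaves.* A *register* is a set of $s$ leaves. For each $i\in\mathbb Z_6$, take a *timer* register $T_i$ and a *bank* of registers $R_{i,w}$, one for each $w\in\Gamma$. These disjoint registers use at most $12n^{3/4}$ leaves. Any other leaves are padding.

A background in phase $i$ pushes $T_{i+1}$ up. If $b=1$ and $\alpha$ is within distance $q$ of some $w\in\Gamma$, it also pushes $R_{i+1,w}$ up. It pushes all other leaves down. A background with no phase pushes every leaf down.

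*Reading the leaves.* The *age* of a register is the largest $j\in\{0,\dots,4L\}$ such that it contains at most $2s\kappa^j$ ones. For each phase $i$, define the following.

- Phase $i$ is *open* if $\operatorname{age}(T_{i-1})\ge L$.
- $C_i$ is the set of $w$ with $\operatorname{age}(R_{i,w})<4L$.
- $\mathrm{val}_i$ is the largest $v\in\{1,\dots,N\}$ with $|C_i\setminus S_v|\le1$, or $0$ if there is none.
- $\mathrm{slot}_i=\min\{\ell,\,1+\lfloor\operatorname{age}(T_i)/10\rfloor\}$.
- The *target* $w^*$ is element number $\mathrm{slot}_i$ of $S_{\mathrm{val}_i+1}$.

*Fitness.* With $\operatorname{dist}$ denoting Hamming distance, let
$$g=\begin{cases}k+1-\operatorname{dist}(\alpha,w^*)&\text{if }b=1\text{ and }\operatorname{dist}(\alpha,w^*)\le q,\\ -\operatorname{dist}(\alpha,w^*)&\text{if }b=0,\\ -k-1-\operatorname{dist}(\alpha,\Gamma)&\text{if }b=1\text{ and }\operatorname{dist}(\alpha,w^*)>q.\end{cases}$$
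Let $\mathrm{sat}$ count the leaves that agree with their prescribed push, and let $\mathrm{par}$ be the parity of the whole background. Give an assignment the label
$$(1,\ \mathrm{val}_i,\ \mathrm{slot}_i,\ g,\ \mathrm{sat},\ \mathrm{par})$$
if it is in an open phase $i$, and the label $(0,0,0,0,\mathrm{sat},\mathrm{par})$ otherwise. Its fitness is the rank of its label in lexicographic order.

*Initial assignment.* Start in phase 1 with $b=0$. Fill with ones the timer $T_1$, the registers $R_{1,w}$ for $w\in S_1$, and all of bank 0. Set every other leaf to zero.

**Theorem 7.** *For every $\varepsilon\in(0,1)$ there is a $c>0$ such that the following holds for large $n$ and $(1+\varepsilon)\log\log n\le k\le\frac14\log n$. The landscape of Example 6 is tie-free and has a sign cover of size $k$. With probability $1-o(1)$, the random ascent from its initial assignment has length at least $n^{ck}$.*

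*Proof.* In phase $i$, the first three entries of the label depend only on $T_{i-1}$, $T_i$ and bank $i$. All of these are pushed down, and removing ones from them cannot decrease any of those entries. If a leaf flip leaves the first three entries unchanged, it also leaves $g$ unchanged, and then $\mathrm{sat}$ decides. So the leaves are pushed exactly as prescribed, and the $k$ variables form a sign cover. Every cover flip changes $\mathrm{par}$, so the landscape is tie-free.

**The clocks.** Measure time in *blocks* of length $\Delta$, so that the blocks are the intervals $[t,t+1]$ with $t$ an integer. A block is *bad* if at least $q$ cover clocks are silent in it, and *good* otherwise. Blocks are bad independently, each with probability at most $2^ke^{-q\Delta}\le2^{-k}$. Consider two events on the first $2LN$ blocks.

- **(G1)** Any $2L$ consecutive blocks include fewer than $\ell/4$ bad ones.
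- **(G2)** For every register and every run of $j\le4L$ consecutive blocks, the number of its leaves that are silent throughout lies in $[\frac12s\kappa^j,\,2s\kappa^j]$.

Event (G1) fails with probability at most $2LN\cdot2^{2L}\cdot2^{-k\ell/4}$. This is $o(1)$, since $N\le2^{k\ell/10}$ and $k\to\infty$. Each count in (G2) is binomial with mean at least $s\kappa^{4L}\ge n^{1/4}$. By the Chernoff bound, it falls outside its range with probability at most $2\exp(-n^{1/4}/8)$. There are only $\exp(O(\log^2n))$ counts. So both events hold with probability $1-o(1)$. I assume them from now on, and the rest of the proof is deterministic.

Event (G2) has two consequences.

- **(A)** A register pushed down throughout $[t,t']$ has age at least $\min\{4L,\,t'-t-2\}$ at time $t'$.
- **(B)** A register pushed up throughout a block $[t,t+1]$ has age at most $t'-t$ at each time $t'\ge t+1$. The same holds with $t=-1$ for a register that starts full.

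For (A), the interval contains at least $t'-t-2$ whole blocks, and a leaf that is still one was silent in all of them. For (B), put $j=\lceil t'\rceil-t-1\le t'-t$. We may assume $j<4L$. A leaf that rings in $[t,t+1]$ and is silent in the next $j$ blocks is one at time $t'$. The number of such leaves is at least
$$\tfrac12s\kappa^j-2s\kappa^{j+1}>2s\kappa^{j+1},$$
so the age is at most $j$. For a register that starts full, count the leaves that are silent in the first $j$ blocks.

**The cover.** The initial phase is open, so the ascent is always in an open phase. Flips of the address or the write bit leave the first three entries of the label unchanged. The definition of $g$ and the minimum distance of $\Gamma$ give three rules.

1. When $b=0$, an address flip improves fitness exactly if it moves towards $w^*$.
2. Turning $b$ on improves fitness exactly if $\operatorname{dist}(\alpha,w^*)\le q$. Turning it off does so exactly if $\operatorname{dist}(\alpha,w^*)>q$.
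3. When $b=1$ and $\alpha$ is within distance $q$ of a codeword, an address flip improves fitness exactly if it moves towards that codeword.

So $b$ turns on only near the current target, and the address stays near that same codeword until $b$ turns off.

Let *epoch* $v$ be the $v$th maximal time interval of constant phase, and let it start at time $t_v$.

**Claim.** *For $1\le v<N$, epoch $v$ has phase $i=v\bmod6$, lasts between $0.9L$ and $1.1L$ blocks, and ends with a move to phase $i+1$. Moreover, $\mathrm{val}_{i+1}=v+1$ at all times in $[t_v+L-2,\ t_v+3.3L]$ up to the end of epoch $v+2$.*

I prove the claim by induction on $v$. Consider the times $t\le t_v+1.1L$ in epoch $v$. At these times $\mathrm{val}_i=v$ and $\mathrm{val}_{i-1}=v-1$. This follows from the claim for epochs $v-1$ and $v-2$. Where those epochs do not exist, it follows from the initial assignment and (B). Phase $i$ stays open because $T_{i-1}$ is pushed down. So the only possible change of phase is to $i+1$, and only once that phase is open.

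*Timing.* The timer $T_i$ was pushed up throughout the previous epoch, or it started full. It is now pushed down. By (A) and (B),
$$|\operatorname{age}(T_i)-(t-t_v)|\le2.$$
Hence phase $i+1$ is closed before time $t_v+L-2$, and it is open from time $t_v+L+2$ if the epoch lasts that long. Also, for each $1\le j\le\ell$, we have $\mathrm{slot}_i=j$ whenever $t-t_v\in[10j-8,\,10j-3]$. These $\ell$ intervals are disjoint, and each contains four consecutive whole blocks.

*Writing.* By (G1), for at least $3\ell/4$ values of $j$ all four blocks are good. Fix such a $j$, so that the target $w^*$ is constant on its four blocks. Say that the cover is *on target* if $b=1$ and $\operatorname{dist}(\alpha,w^*)\le q$. Once it is on target, it stays so for the rest of these blocks.

In the first block, a clock of the write group rings. After that, $b=0$ or the cover is on target. In the second block, all but fewer than $q$ address clocks ring, so afterwards $\operatorname{dist}(\alpha,w^*)\le q$. In the third block, a clock of the write group rings again, so afterwards the cover is on target. Thus $R_{i+1,w^*}$ is pushed up throughout the fourth block, which ends by time $t_v+L-3$.

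Every target in this epoch belongs to $S_{v+1}$. So at most one register $R_{i+1,w}$ with $w\notin S_{v+1}$ is pushed up in the epoch, namely the one addressed at time $t_v$ if $b=1$ then.

*Reading.* Take a time in the range stated in the claim. By (B), $C_{i+1}$ contains at least $3\ell/4$ elements of $S_{v+1}$.

Now take a register of bank $i+1$ that has not been pushed up in epoch $v$. If $v\le4$, it has been zero from the start. If $v\ge5$, it has been pushed down since the start of epoch $v-4$, so for at least $3.6L+L-2\ge4L+2$ blocks. In both cases its age is $4L$. Hence $|C_{i+1}\setminus S_{v+1}|\le1$.

For every other $v'\le N$, we have $|C_{i+1}\setminus S_{v'}|>3\ell/4-\ell/2\ge1$. So $\mathrm{val}_{i+1}=v+1$.

*Advancing.* Once phase $i+1$ is open, all $q$ flips that lead to it therefore improve fitness. By (G1), one of the first $\ell/4$ whole blocks after time $t_v+L+2$ is good, and one of these $q$ clocks rings in it. So the epoch lasts at least $L-2\ge0.9L$ blocks and at most $L+3+\ell/4\le1.1L$ blocks. This proves the claim.

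The ascent thus takes at least $N-1$ steps. Since $\ell=\Theta_\varepsilon(\log n)$, this is at least $n^{ck}$ for some $c=c(\varepsilon)>0$. ∎

**Corollary 8.** *Let $R(n,k)$ be the largest expected length of a random ascent, over all tie-free landscapes on $n$ variables with sign cover number at most $k$ and all initial assignments. Fix $\varepsilon\in(0,1)$.*

1. *If $k\le(1-\varepsilon)\log\log n$, then $R(n,k)\le n^{1+o(1)}$.*
2. *If $(1+\varepsilon)\log\log n\le k\le\frac14\log n$, then $R(n,k)=n^{\Theta(k)}$.*
3. *We have $R(n,k)\le2^{O(k2^k)}n^2$. Every bound of the form $R(n,k)\le G(k)\,n^{O(1)}$ has $G(k)\ge2^{2^{(1-o(1))k}}$.*

*Proof.* The upper bounds follow from Theorem 4 and Proposition 2. The lower bound in part 2 is Theorem 7. For part 3, apply Theorem 7 with $\log n=\lfloor2^{k/(1+\varepsilon)}\rfloor$. For large $k$ it gives $G(k)\ge n^{ck-O(1)}\ge n$, and $\varepsilon$ is arbitrary. ∎

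Theorem 7 also shows that Theorem 4 cannot be obtained by passing to an equivalent landscape with a small vertex cover. By the random ascent bound of Kaznatcheev (2026), every VCSP with the same improving flips as Example 6 has vertex cover number $\Omega(k\log n)$.

## 5 Lower bound on steepest ascent

Greedy search is easier to slow down, because it leaves an unsatisfied leaf alone as long as a better flip exists. I store each bit of a counter in two leaves joined by a heavy constraint. Raising both would gain a lot, but raising the first gains little, so greedy search never starts. Four flags keep the cover waiting until each stage is finished. This adapts the blocking by leaves in the lower bound of Kaznatcheev (2026).

**Example 9.** I use a carry-save counter. Let $I=\{p_j,q_j,c_j:0\le j<d\}$, and give the three indices with subscript $j$ the weight $\omega_i=2^j$. The *value* of $a\in\{0,1\}^I$ is $\sum_i\omega_ia_i$. Put $s_j=a_{p_j}+a_{q_j}$, and call $a$ *valid* if every $s_j\le1$. Define the affine forms
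$$L_{p_j}=s_j-a_{c_j},\qquad L_{q_j}=a_{c_j}-s_j,\qquad L_{c_0}=1,\qquad L_{c_{j+1}}=s_j+a_{c_j}-1\quad(j<d-1).$$
Let $\Phi(a)_i=1$ if $L_i(a)\ge1$, and $\Phi(a)_i=0$ otherwise.

For valid $a$, all the forms lie in $\{-1,0,1\}$. The map $\Phi$ then replaces each pair $s_j,a_{c_j}$ by its sum bit and its carry, and it inserts a new carry at position 0. So if $a$ is valid with value $v<2^d$, then $\Phi(a)$ is valid with value $v+1$.

The VCSP has $n=12d+6$ variables. There are two banks $(a,a')$ and $(b,b')$ with $a,a',b,b'\in\{0,1\}^I$, four flags $t_z$ for $z\in\mathbb Z_4$, and two cover variables. Number the backgrounds $00,01,11,10$ as $z=0,1,2,3$. Put $W=200n$, $P=10W2^d$, and
$$G_z=31t_z-40(t_{z+1}+t_{z+2})-P(1-t_{z-1}).$$
With $|\cdot|$ counting ones, the fitness in backgrounds 0 and 1 is
$$\begin{aligned}f^0&=2W\sum_i\omega_ia_ia_i'+13(|a|+|a'|)-32(|b|+|b'|)+G_0,\\ f^1&=2W\sum_i\omega_ia_ia_i'+W+13(|a|+|a'|)+\sum_i\big(30+2L_i(a)\big)(b_i+b_i')+G_1.\end{aligned}$$
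Define $f^2$ and $f^3$ in the same way, with the banks exchanged and with $G_2,G_3$ in place of $G_0,G_1$. Start in background 0 with $t_3=1$ and all other leaves zero.

**Theorem 10.** *The VCSP of Example 9 has $O(n)$ constraints, arity at most four, and a sign cover of size two. Every steepest ascent from its initial assignment has length at least $2^{(n-6)/12}$.*

*Proof.* Each $f^z$ is quadratic with $O(n)$ terms, and selecting a background adds at most two to the degree.

Within each background, the signs of the flags are constant. In $f^0$, so are the signs of the bank variables. In $f^1$, the variables $b_i,b_i'$ are pushed up because $|L_i|\le2$, and the variables $a_i'$ are pushed up too. Each $a_i$ occurs in at most three forms, with coefficient $\pm1$. So raising it changes the last sum in $f^1$ by at most $12<13$ in absolute value, and it is also pushed up. Backgrounds 2 and 3 are symmetric. Hence the two cover variables form a sign cover.

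The terms without $W$ or $P$ total at most $40n$ in absolute value. The penalty $P$ exceeds the range of all the other terms together.

Suppose the ascent has just moved from background $z-1$ to $z\in\{0,1\}$. Suppose also that $a=a'$ is valid with value $v<2^d$, that $t_{z-2}=t_{z-1}=1$, and that $t_z=t_{z+1}=0$. Moving back to $z-1$ would undo an improving step, and moving on to $z+1$ would incur the penalty. The improving flips are as follows.

| Flip | Gain |
|---|---|
| lower $t_{z-2}$ | $40$ |
| if $z=0$: lower some $b_i$ or $b_i'$ | $32$ |
| if $z=1$: raise some $b_i$ or $b_i'$ with $\Phi(a)_i=1$ | $32$ |
| raise $t_z$ | $31$ |
| if $z=1$: raise some $b_i$ or $b_i'$ with $\Phi(a)_i=0$ | at most $30$ |
| raise some $a_i$ or $a_i'$ | at most $25$ |

The last row uses $a=a'$, so that raising one variable changes no product $a_ia_i'$.

Steepest ascent first lowers $t_{z-2}$. From then on, moving back to $z-1$ also incurs the penalty. It next makes all the flips of gain 32, in some order, and then raises $t_z$. For $z=0$, this erases the second bank. For $z=1$, starting from the erased bank, it writes $b=b'=\Phi(a)$, which has value $v+1$.

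In both cases, the move to $z+1$ now gains at least $W-80n>40$, so it is taken. The flags are then as supposed, with $z+1$ in place of $z$. The same argument applies in backgrounds 2 and 3 with the banks exchanged.

The initial assignment is the situation just after $t_{z-2}$ has been lowered, with $z=0$ and $v=0$. So the ascent performs at least $2^d$ increments. ∎

By Proposition 2, a sign cover of size two is the smallest that allows this. By Theorem 5, random ascent on the same instances has expected length $O(n^2\log n)$ from every initial assignment.

## 6 Conclusion

A small vertex cover makes both greedy and random uphill search efficient, but the two algorithms use it differently. Greedy search depends on the linearity of the sublandscapes, and it can fail when they are quadratic and free of sign interactions. Random uphill search needs only the absence of sign interactions. On tie-free landscapes of unrestricted arity, the price of this weaker assumption is a doubly exponential dependence on $k$, and that price cannot be avoided.

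Three questions remain. Is steepest ascent polynomial for fixed sign cover number at arity two or three? Do ties really require the larger bound in Theorem 4? And what is the right power of $\log n$ for fixed $k$?
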